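\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\eps}{\varepsilon}

\title{A subdeterminant view of structured sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Halabi and Cevher showed that a linear program (LP) gives the convex envelope of a structured sparsity penalty whose constraint matrix is totally unimodular. We show that the same LP stays nearly tight without this hypothesis, with a loss that is polylogarithmic in the largest subdeterminant $\Delta$. For every $\{0,\pm1\}$ matrix, the LP lies between the envelope of the penalty and the envelope of a loosened penalty. The loosening vanishes for $\Delta=1$, which recovers their theorem. For group cover and dispersive penalties no loosening is needed: on every group structure, in every dimension, the LP is tight up to a factor $O(\log\Delta\,\log\log\Delta)$. Examples show that this is optimal up to powers of $\log\log\Delta$.
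\end{abstract}

\section{Introduction}

Suppose that we wish to estimate $x^\natural\in\R^p$ from far fewer than $p$ noisy linear observations
\begin{equation}
b=\Phi x^\natural+\text{noise}.
\end{equation}
This requires prior knowledge, which often concerns the support of $x^\natural$. For instance, the support may be covered by a few known groups, or meet each group at most once. Such knowledge is expressed by a combinatorial penalty, and the best convex substitute for the penalty is its convex envelope \cite{bach,ob}.

El Halabi and Cevher \cite{ec} describe penalties by linear inequalities in the support and in latent binary variables. Their main result \cite[Proposition 1]{ec} states that, if the constraint matrix is totally unimodular (TU), the envelope over the unit $\ell_\infty$-ball is the natural LP relaxation. This explains the latent group lasso, hierarchical norms and exclusive norms in a single framework.

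Total unimodularity is fragile, however. The three groups $\{1,2\},\{2,3\},\{1,3\}$ already violate it. For such models, \cite{ec} only guarantees that the LP is a lower bound. Formulas for the envelope of a general penalty exist \cite{ebc}, but they have exponentially many variables.

In this paper we keep the LP and bound its error in terms of the largest absolute subdeterminant $\Delta$ of the matrix. Since vertices of the LP have denominators up to $\Delta$, one might expect an error polynomial in $\Delta$. It is exponentially smaller.

Our contributions are the following. For an arbitrary $\{0,\pm1\}$ matrix with at most $r$ nonzeros per row, the LP dominates the envelope obtained by loosening each constraint by $(\log\Delta)^{3+o(1)}\log(\Delta r)$. The loosening is zero for TU matrices, and $r$ can be removed when each column has a single sign (Proposition~\ref{p:general}). For the two main families of \cite{ec}, we obtain nearly sharp bounds with the original constraints. The latent group lasso (Proposition~\ref{p:cover}) and the relaxations of the group knapsack models (Proposition~\ref{p:pack}) are tight up to a factor $O(\log\Delta\log\log\Delta)$. The worst factor in both families is $(\log\Delta)^{1+o(1)}$ (Proposition~\ref{p:lower}). In particular, this is the order of the integrality gaps of weighted set cover and weighted set packing. To our knowledge, no dimension-free bound that is polylogarithmic in $\Delta$ was known for either gap.

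\section{Preliminaries}

Absolute values, floors, ceilings and inequalities of vectors are entrywise. We write $\1_S$ for the indicator of a set $S$ and $d(S)=\sum_{j\in S}d_j$. A set of columns is called TU if the submatrix that it forms is TU. All random vectors take finitely many values. The biconjugate $g^{**}$, or convex envelope, is the largest lower semi-continuous (l.s.c.) convex minorant of $g$.

\begin{definition}[Total $\Delta$-modularity]
Let $\Delta\ge1$ be an integer. A matrix is totally $\Delta$-modular if all its square submatrices have determinant at most $\Delta$ in absolute value. We write $L=\log_2\Delta$.
\end{definition}

All constraint matrices below have entries in $\{0,\pm1\}$, so $\Delta=1$ is the TU case. We use three classical results.

\begin{itemize}
\item[(HK)] \cite{hk} If $A$ is TU and $b,b'$ are integral, the polytope $\{z\in[0,1]^n: b\le Az\le b'\}$ has integral vertices.
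\item[(GH)] \cite{gh} If $A$ is TU, there is $\chi\in\{\pm1\}^n$ with $\|A\chi\|_\infty\le1$.
\item[(Ba)] \cite{ban} There is an absolute constant $C_0$ with the following property. Let $\Lambda$ be a full-rank lattice in a $k$-dimensional normed space. If every nonzero linear form that is integral on $\Lambda$ has dual norm at least $\lambda$, then every point is within distance $C_0k(1+\ln k)/\lambda$ of $\Lambda$.
\end{itemize}

The longer proofs are in the appendices.

\section{A rounding view of sparsity models}

\subsection{Foundations}

We use the template of \cite[Definition 4]{ec} without the TU assumption.

\begin{definition}[Penalty and LP relaxation]\label{d:pen}
Let $M\in\{0,\pm1\}^{l\times(m+p)}$, $c\in\Z^l$, $d\in\R^m$ and $e\in\R^p$, and write $\beta=(\omega,s)$. For $x\in[-1,1]^p$, let
\begin{align*}
g_c(x)&=\min\{d^T\omega+e^Ts:\ \omega\in\{0,1\}^m,\ s=\1_{\supp(x)},\ M\beta\le c\},\\
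\Omega_c(x)&=\min\{d^T\omega+e^Ts:\ \beta\in[0,1]^{m+p},\ s\ge|x|,\ M\beta\le c\}.
\end{align*}
Both functions are $+\infty$ outside the cube and where infeasible.
\end{definition}

The function $\Omega_c$ is a polyhedral convex minorant of $g_c$, so $\Omega_c\le g_c^{**}$. Bounds in the other direction come from rounding, through the following standard observation (cf.\ \cite[Lemma 2]{ebc}).

\begin{lemma}\label{l:env}
Let $x\in[-1,1]^p$. If a random binary vector $\beta=(\omega,s)$ always satisfies $M\beta\le c$, and $\E s\ge|x|$, then $g_c^{**}(x)\le\E[d^T\omega+e^Ts]$.
\end{lemma}

\begin{proof}
Put $X_i=x_is_i/\E s_i$, with $X_i=0$ if $\E s_i=0$. Then $\E X=x$ and $|X|\le s$. Each outcome $X$ is a limit of points of the cube whose support is exactly that of $s$. Since $g_c^{**}$ is l.s.c., $g_c^{**}(X)\le d^T\omega+e^Ts$. Jensen's inequality concludes the proof.
\end{proof}

\subsection{Guarantees that depend on the size of the model}

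Rounding errors are controlled by hereditary discrepancy \cite{lsv}. For an $l\times n$ matrix, this is at most $O(\sqrt{\log l\,\log n})$ times the largest $k$-th root of an absolute $k\times k$ subdeterminant \cite{mat,jr}. The bound grows with the dimension even when $\Delta=2$. For set cover, the integrality gap is at most one plus the logarithm of the largest group size \cite{chv}. For both covering and packing, it is at most the largest number of groups that contain one coordinate \cite{hoch,fks}. These parameters are unbounded already for TU models.

\subsection{Guarantees that depend on subdeterminants}

Integer programs are solvable in polynomial time when $\Delta\le2$ \cite{awz}, and for every fixed $\Delta$ when each row has at most two nonzeros \cite{fjwy}. The general case is open; see \cite{fetal}. The proximity theorem of \cite{cgst} has a loss $n\Delta$. For set cover, rounding up an optimal vertex gives the folklore factor $\Delta$. For stable sets in graphs, where $L$ is the odd cycle packing number, approximation results in terms of $L$ appear in \cite{bock}.

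\section{Totally $\Delta$-modular sparsity models}

Our analysis rests on three lemmas, in which $A$ is a totally $\Delta$-modular $\{0,\pm1\}$ matrix with $n$ columns. The first one is the source of the logarithmic dependence.

\begin{lemma}[Lattice rounding]\label{l:lat}
Let $\Delta\ge2$ and $\mu=3L+1+12C_0L(1+\ln 3L)$. For every $y\in\R^n$ there is $z\in\Z^n$ with $\|z-y\|_\infty\le\mu$ and $\|A(z-y)\|_\infty\le\mu$.
\end{lemma}

The point $z$ need not be binary. The second lemma stays in the cube, and leaves each coordinate fractional only with small probability.

\begin{lemma}[Almost integral rounding]\label{l:almost}
Let $\Delta\ge2$, $0<\eps\le1$, and
\[
D(\eps)=2+\lceil384\mu^2\ln(2\Delta/\eps)\rceil=O\bigl(L^2\log^2(2L)\log(\Delta/\eps)\bigr).
\]
For every $y\in[0,1]^n$ there is a random $Y\in[0,1]^n$ with
\[
\E Y=y,\qquad \|A(Y-y)\|_\infty\le D(\eps)\ \text{always},\qquad \Pr[0<Y_j<1]\le\eps y_j\ \text{for all }j.
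\]
\end{lemma}

The third lemma splits the matrix into a few blocks, each of which is TU up to a certain scale.

\begin{lemma}[Peeling]\label{l:peel}
The columns of $A$ can be partitioned into a TU set $N_0$ and at most $L$ further blocks. For each further block $N$ there is an integer $\ell\ge2$ such that
\begin{enumerate}
\item[(i)] every set of at most $\ell-1$ columns of $N$ is TU;
\item[(ii)] there are $\ell$ rows such that every column of $N$ is nonzero in one of them.
\end{enumerate}
\end{lemma}

\begin{proposition}[Convexification of $\Delta$-modular penalties]\label{p:general}
Let the matrix $M$ of Definition~\ref{d:pen} be totally $\Delta$-modular.
\begin{enumerate}
\item[(a)] Suppose that each row has at most $r\ge1$ nonzeros. Then, for all $c,d,e$ and $x$,
\[
g^{**}_{c+\kappa\1}(x)\le\Omega_c(x)\le g_c^{**}(x),
\]
where $\kappa=0$ if $\Delta=1$, and otherwise
\[
\kappa=2\lfloor L\rfloor\,(D(1/r)+1)=O\bigl(L^3\log^2(2L)\log(\Delta r)\bigr).
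\]
\item[(b)] Suppose that $\Delta\ge2$, that $d,e\ge0$, and that each column of $M$ is nonnegative or nonpositive. Then, for all $c$, $x$ and $0<\eps\le1$,
\[
g^{**}_{c+D(\eps)\1}\bigl((1-\eps)x\bigr)\le(1+\eps)\,\Omega_c(x).
\]
\end{enumerate}
\end{proposition}

The case $\Delta=1$ of part (a) is \cite[Proposition 1]{ec}. The numbers of variables and constraints appear in neither part.

\begin{remark}
The surrogate $\Omega_c$ is the LP of \cite{ec}, so it is computed in polynomial time for every $\Delta$, without knowing $\Delta$. The roundings serve only in the analysis, and we make no claim about their running time.
\end{remark}

\begin{remark}
The proofs borrow several ideas. Descending along short dual lattice vectors is familiar from flatness theorems \cite{kl}. Random walks in the cube are standard in discrepancy theory \cite{bansal}, and rounding one binary digit at a time is from \cite{lsv}. Lemma~\ref{l:peel} is a matrix analogue of the removal of short odd cycles (cf.\ \cite{bock}). Thinning a fractional cover in rounds is in the spirit of \cite{var}.
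\end{remark}

\section{Group sparsity}

Loosening a constraint changes the model, so we now turn to guarantees that keep it intact. Let $\G_1,\dots,\G_m$ be groups whose union is $\{1,\dots,p\}$. Let $B\in\{0,1\}^{p\times m}$ be their incidence matrix, so that $B_{ij}=1$ iff $i\in\G_j$.

For $\Delta\ge2$, let $J$ be the least integer such that $2^J\ge4D(1/2)$. Then $J\ge4$ and $J=O(\log 2L)$. Set
\[
\rho=140\,JL=O(L\log 2L).
\]

\begin{definition}[Group cover penalty, cf.\ \cite{ec}]
Given weights $d\ge0$ and $x\in[-1,1]^p$, let
\[
g(x)=\min_{\omega\in\{0,1\}^m}\{d^T\omega: B\omega\ge\1_{\supp(x)}\},\qquad
\Omega(x)=\min_{\omega\in[0,1]^m}\{d^T\omega:B\omega\ge|x|\}.
\]
\end{definition}

Here $\Omega$ is the $\ell_\infty$-latent group lasso. It equals $g^{**}$ when $B$ is TU \cite[Proposition 3]{ec}.

\begin{proposition}[Convexification]\label{p:cover}
If $B$ is totally $\Delta$-modular with $\Delta\ge2$, then for all weights $d\ge0$ and all $x\in[-1,1]^p$,
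\[
\Omega(x)\le g^{**}(x)\le\rho\,\Omega(x).
\]
\end{proposition}

At $x=\1_S$ this bounds the integrality gap of weighted set cover, and improves exponentially on the factor $\Delta$.

\section{Dispersive sparsity models}

In dispersive models, the coordinates of a group exclude one another. Call a set $S$ \emph{dispersed} if $B^T\1_S\le\1$.

\begin{definition}[Group knapsack penalties, cf.\ \cite{ec}]\label{d:disp}
Let $x\in[-1,1]^p$ have dispersed support. The group knapsack penalty is $0$ if $x=0$ and $1$ otherwise. The dispersive $\ell_0$ penalty is $|\supp(x)|$. Both are $+\infty$ at all other points.
\end{definition}

Their LP relaxations are $\max_j\|x_{\G_j}\|_1$ and $\|x\|_1$ respectively, each restricted to the set $B^T|x|\le\1$. These are the envelopes when $B$ is TU \cite[Section 6]{ec}. In general the LP has a larger domain than the envelope, so we compare them by scaling the argument.

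\begin{proposition}[Convexification]\label{p:pack}
Let $g$ be either penalty of Definition~\ref{d:disp}, and let $\Omega$ be its LP relaxation. If $B$ is totally $\Delta$-modular with $\Delta\ge2$, then for all $x$,
\[
g^{**}(x/\rho)\le\Omega(x)\le g^{**}(x).
\]
\end{proposition}

\section{Worst-case illustration}

Four examples show how far these results could be improved. Three of them use Hadamard's inequality: a $0/1$ matrix with $n$ columns and at most $k$ ones per row has subdeterminants at most $k^{n/2}$.

\begin{proposition}[Lower bounds]\label{p:lower}
There is a constant $c_0>0$ such that the following hold for all large $\Delta$.
\begin{enumerate}
\item[(a)] Proposition~\ref{p:pack} fails for any factor below $\lfloor L\rfloor$.
\item[(b)] Proposition~\ref{p:cover} fails for any factor below $c_0L/\log L$.
\item[(c)] Both parts of Proposition~\ref{p:general}, the second with $\eps=1/4$, fail for any loosening below $c_0L/\log L$.
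\item[(d)] For the penalties of Proposition~\ref{p:general}(b), a bound $g_c^{**}(x/t)\le\Omega_c(x)$ with no loosening requires $t\ge c_0\sqrt\Delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $p=2\lfloor L\rfloor$ and all pairs as groups. The subdeterminants are at most $2^{p/2}\le\Delta$. The LP is finite at $x=\frac12\1$, while the envelope is finite only on the unit $\ell_1$-ball.

(b) Let $k$ be the largest even integer with $k^k\le\Delta$, so $k=\Theta(L/\log L)$. Take $2k$ groups of unit weight. For each set of $k$ groups, take one coordinate that lies in exactly those groups. Then $\Omega(\1)\le2$. As $\1$ is an extreme point of the cube and all nearby points have full support, $g^{**}(\1)=g(\1)=k+1$.

(c) With the same $k$, take $p=2k$ and no latent variables. Require that each $k$-set contain at most $k/2$ elements of the support. The LP is finite at $x=\frac12\1$. If the loosened envelope is finite at $x$ or at $\frac34x$, then some feasible support has at least $3k/4$ elements. This requires a loosening of at least $k/4$.

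(d) Let $q$ be the largest integer with $p=\binom q2\le\Delta$. Index the coordinates by the edges of the complete graph on $q$ vertices, and the latent variables by its vertices. Take $d=\1$ and $e=0$. Impose $s_{uv}\le\omega_u$ and $s_{uv}\le\omega_v$ for all edges, and $\1^Ts\le1$. The matrix without the last row is TU, so expansion along that row bounds the subdeterminants by $p$. We have $g_c^{**}\ge2\|\cdot\|_1$. At $x=\1/p$ we have $\Omega_c(x)\le q/p=2/(q-1)$. Hence $t\ge q-1$.
\end{proof}

Part (d) explains why the general statement loosens the constraints. Once covering and packing constraints are mixed, no purely multiplicative polylogarithmic guarantee exists.

\section{Conclusions}

The tightness of the LP relaxation is stable under departures from total unimodularity. For group cover and dispersive models, its worst-case loss is $(\log\Delta)^{1+o(1)}$ in every dimension. Our upper and lower bounds still differ by a factor $\log\log\Delta$ for dispersive models, and by its square for covers. For general matrices, we have not determined the best exponent of $\log\Delta$, nor removed the factor $\log r$ from Proposition~\ref{p:general}(a).

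\appendix

\section{Proof of Lemma \ref{l:lat}}

Append the identity matrix below $A$. Call the result $\tilde A$, and regard its rows $a_i$ as linear forms. Then $\|v\|=\|\tilde Av\|_\infty$ is a norm, and we seek $z\in\Z^n$ with $\|z-y\|\le\mu$.

Let $V$ be a rational subspace. Put $\Lambda_V=V\cap\Z^n$, and let $\Lambda_V^*$ be the set of linear forms on $V$ that are integral on $\Lambda_V$. Such a form is \emph{primitive} if it takes the value $1$ on $\Lambda_V$. By LP duality, the dual norm of a form $u$ on $V$ is
\begin{equation}\label{e:dual}
\|u\|_V^*=\min\Bigl\{\|\gamma\|_1:\ u=\textstyle\sum_i\gamma_ia_i\text{ on }V\Bigr\}.
\end{equation}
We track two quantities:
\begin{itemize}
\item $\lambda(V)$ is the least dual norm of a nonzero element of $\Lambda_V^*$;
\item $\delta(V)$ is the largest absolute maximal minor of $\tilde AQ$, where the columns of $Q$ are a basis of $\Lambda_V$.
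\end{itemize}
We set $\lambda(\{0\})=\infty$ and $\delta(\{0\})=1$. The number $\delta(V)$ is a positive integer that does not depend on $Q$, and $\delta(\R^n)\le\Delta$. The unit coordinate vectors have norm $1$, because $A$ has entries in $\{0,\pm1\}$. Hence $\lambda(\R^n)\ge1$.

\paragraph{Two inequalities.}
Let $u\in\Lambda_V^*$ be primitive and let $V'=V\cap\ker u$. We claim that
\begin{equation}\label{e:two}
\delta(V')\le\|u\|_V^*\,\delta(V),\qquad \lambda(V')\ge\lambda(V)-\tfrac12\|u\|_V^*.
\end{equation}
Choose $b\in\Lambda_V$ with $u(b)=1$, so that $\Lambda_V=\Lambda_{V'}\oplus\Z b$.

Take $\dim V'$ rows that attain $\delta(V')$ on a basis of $\Lambda_{V'}$. Adding the row $u$ and the basis vector $b$ does not change the absolute determinant. Expand the row $u$ as in \eqref{e:dual}. Each resulting determinant is at most $\delta(V)$ in absolute value, which gives the first inequality.

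Next, let $u'\in\Lambda_{V'}^*$ be nonzero. Write $u'=\sum_i\gamma_ia_i$ on $V'$ with $\|\gamma\|_1=\|u'\|_{V'}^*$. Choose $|t|\le\frac12$ such that $\sum_i\gamma_ia_i+tu$ is an integer at $b$. This form is a nonzero element of $\Lambda_V^*$, of dual norm at most $\|\gamma\|_1+\frac12\|u\|_V^*$. This gives the second inequality.

\paragraph{The walk.}
We maintain a point $y'$ and a rational subspace $V$ such that
\[
y'\in\Z^n+V\qquad\text{and}\qquad\lambda(V)\ge\tfrac14.
\]
We start from $y'=y$ and $V=\R^n$, and stop when $V=\{0\}$. Each step lowers $\dim V$. There are two kinds of steps.

\emph{Ordinary step, when $\lambda(V)\ge\frac34$.} Pick a nonzero $v\in V$. Let $t\ge0$ be least such that $a(y'+tv)\in\Z$ for some row $a$ of $\tilde A$ with $a(v)\ne0$. Replace $y'$ by $y'+tv$ and $V$ by $V'=V\cap\ker a$.

The form $a$ is primitive on $V$. Otherwise $a/k\in\Lambda_V^*$ for some integer $k\ge2$, which would give $\lambda(V)\le\frac12$. Choose $b\in\Lambda_V$ with $a(b)=1$. If the new point $y'$ lies in $z+V$ with $z\in\Z^n$, then it lies in $z+a(y'-z)\,b+V'$, and $a(y'-z)$ is an integer. Since $\|a\|_V^*\le1$, \eqref{e:two} gives $\lambda(V')\ge\frac14$ and $\delta(V')\le\delta(V)$.

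During this step, each $a_i(y')$ stays between the floor and the ceiling of its previous value. These intervals are nested from one step to the next. Hence any run of consecutive ordinary steps moves $y'$ by at most $1$ in norm.

\emph{Block step, when $\frac14\le\lambda(V)<\frac34$.} Set $V_0=V$. While $\lambda(V_j)<\frac34$, let $V_{j+1}$ be the kernel in $V_j$ of a shortest nonzero element of $\Lambda_{V_j}^*$. Such an element is primitive. This ends after $k\ge1$ iterations, at a subspace $V'$ with $\lambda(V')\ge\frac34$. By \eqref{e:two}, $\delta(V')\le(3/4)^k\delta(V)$.

Give the $k$-dimensional space $V/V'$ the quotient norm. The image of $\Lambda_V$ is a full-rank lattice in it. The forms that are integral on this lattice are the elements of $\Lambda_V^*$ that vanish on $V'$, with the same dual norms. The nonzero ones thus have dual norm at least $\frac14$. By (Ba), there is $v\in V$ with $\|v\|\le4C_0k(1+\ln k)$ and $y'+v\in\Z^n+V'$. Replace $y'$ by $y'+v$ and $V$ by $V'$.

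\paragraph{Total movement.}
The quantity $\delta$ starts at most at $\Delta$, never increases, and is always at least $1$. So the values of $k$ in all block steps sum to at most $\log_{4/3}\Delta\le3L$. The block steps therefore move $y'$ by at most $12C_0L(1+\ln3L)$ in total, and there are at most $3L+1$ runs of ordinary steps. The final point is integral and within distance $\mu$ of $y$. \qed

\section{Proof of Lemma \ref{l:almost}}

Let $\phi(t)=\sqrt{t(1-t)}$. This function is concave, and $\phi''=-1/(4\phi^3)$ on $(0,1)$. We use two random moves from a current point $y'\in[0,1]^n$. Both preserve the mean and stay in the cube.

\emph{Vertex move.} Write $y'$ as a convex combination of vertices of
\[
\{z\in[0,1]^n:\ \lfloor Ay'\rfloor\le Az\le\lceil Ay'\rceil\},
\]
and pick a vertex at random accordingly. Each entry of $Ay'$ changes by less than $1$. By Cramer's rule, each coordinate of the vertex is a fraction with denominator at most $\Delta$. It thus lies in $\{0,1\}\cup[1/\Delta,1-1/\Delta]$.

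\emph{Diffusion move.} Let $h_j=\min(y'_j,1-y'_j)$, and let $S_i=\{j:2^{-i-1}<h_j\le2^{-i}\}$ for $i\ge1$. For each nonempty $S_i$, apply Lemma~\ref{l:lat} to the columns $S_i$ and the point $\frac12\1$. Subtracting $\frac12\1$ from the resulting integer point gives a vector $v^i$, supported on $S_i$, with
\[
\tfrac12\le|v^i_j|\le\mu\quad(j\in S_i),\qquad\|Av^i\|_\infty\le\mu.
\]
Put $w=\mu^{-1}\sum_i2^{-i-1}v^i$, and move to $y'\pm w$ with a fair random sign. We have $\|Aw\|_\infty\le\frac12$. Integral coordinates do not move, and the others satisfy $h_j/(4\mu)\le|w_j|<h_j$.

Between $y_j'-|w_j|$ and $y_j'+|w_j|$ we have $\phi^2\le2h_j$, and hence $\phi''\le-1/(12h_j^{3/2})$. By Taylor's formula and $\phi(y_j')\le\sqrt{h_j}$,
\begin{equation}\label{e:decay}
\frac{\phi(y_j'+w_j)+\phi(y_j'-w_j)}2\le\phi(y_j')-\frac{\sqrt{h_j}}{384\mu^2}\le\Bigl(1-\frac1{384\mu^2}\Bigr)\phi(y_j').
\end{equation}

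Starting from $y$, make one vertex move, then $T=D(\eps)-2$ diffusion moves, and then a second vertex move. Call the result $Y$. Then $\E Y=y$ and $\|A(Y-y)\|_\infty\le D(\eps)$.

After the first move, $\phi(y'_j)\le\sqrt{y_j'}\le\sqrt\Delta\,y'_j$, so $\E\phi(y_j')\le\sqrt\Delta\,y_j$. By concavity, the last move does not increase $\E\phi$. Together with \eqref{e:decay}, this gives
\[
\E\phi(Y_j)\le\frac{\eps}{2\Delta}\sqrt\Delta\,y_j.
\]
If $Y_j$ is fractional, then $\phi(Y_j)\ge1/\sqrt{2\Delta}$. Markov's inequality concludes the proof. \qed

\section{Proof of Lemma \ref{l:peel}}

Let $U_1$ be the set of all columns. While $U_t$ is not TU, choose a square submatrix of least order among those with columns in $U_t$ and absolute determinant at least $2$. Let $R_t$ and $C_t$ be its rows and columns, and let $\ell=|R_t|\ge2$. Let $N_t$ consist of the columns of $U_t$ that are nonzero in some row of $R_t$, and set $U_{t+1}=U_t\setminus N_t$. The final set $U_t$ is $N_0$. Property (i) holds by minimality, and (ii) by construction.

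A nonsingular matrix has no zero row or column. Hence $C_t\subseteq N_t$, and the sets $C_t$ are disjoint. For $s<t$, the rows $R_s$ vanish on $C_t$, so the sets $R_t$ are also disjoint. If there are $k$ rounds, the submatrix on $\bigcup R_t\times\bigcup C_t$ is block triangular, with absolute determinant at least $2^k$. Thus $k\le L$. \qed

\section{Proof of Proposition \ref{p:general}}

We may assume that $\Omega_c(x)<\infty$. Let $\beta$ be optimal for $\Omega_c(x)$.

\paragraph{Part (a).}
Apply Lemma~\ref{l:peel} to $M$. We round $\beta$ on each block separately. On $N_0$ we make a vertex move. By (HK) the result is binary, and each row changes by less than $1$. If $\Delta=1$, there is no other block.

Let $N$ be another block, with parameter $\ell$. By (ii), $|N|\le r\ell$. Put $H=2(D(1/r)+1)$. We claim that each $S\subseteq N$ has a signing $\chi\in\{\pm1\}^S$ with $\|M\chi\|_\infty\le H$.

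Apply Lemma~\ref{l:almost} to the columns $S$, with $y=\frac12\1$ and $\eps=1/r$. The expected number of fractional coordinates is at most $\ell/2\le\ell-1$. Fix an outcome with at most $\ell-1$ of them. By (i) their columns are TU, so (HK) rounds them with error less than $1$ in each row. We obtain $z\in\{0,1\}^S$ with $\|M(z-\frac12\1_S)\|_\infty\le H/2$. The signing $\chi=2z-\1_S$ proves the claim.

Suppose first that $\beta_N\in2^{-k}\Z^N$ for some $k$. For $i=k,\dots,1$, let $S$ be the set of coordinates that are currently odd multiples of $2^{-i}$. Add $\pm2^{-i}\chi$ with a fair random sign, where $\chi$ is the signing of $S$. The result is a random binary vector with mean $\beta_N$, and each row changes by at most $H$. For a general $\beta_N$, take dyadic approximations and a convergent subsequence of the resulting laws on the finite set $\{0,1\}^N$. The limit law has the same two properties.

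Combining the blocks gives a random binary $\beta'$ with $\E\beta'=\beta$, such that every entry of $M\beta'-c$ is less than $\kappa+1$. These entries are integers, so $M\beta'\le c+\kappa\1$. Lemma~\ref{l:env} gives $g^{**}_{c+\kappa\1}(x)\le\Omega_c(x)$.

\paragraph{Part (b).}
Apply Lemma~\ref{l:almost} to $M$ and $\beta$, obtaining $Y$. Round each fractional $Y_j$ down if column $j$ is nonnegative, and up otherwise. The resulting binary vector $\beta'$ satisfies
\[
M\beta'\le MY\le c+D(\eps)\1,\qquad(1-\eps)\beta\le\E\beta'\le(1+\eps)\beta.
\]
Since $d,e\ge0$, Lemma~\ref{l:env} applied at $(1-\eps)x$ concludes the proof. \qed

\section{Proof of Proposition \ref{p:cover}}

This appendix and the next use two operations on a totally $\Delta$-modular $0/1$ matrix $A$.

\paragraph{Coarsening.}
For every $y\in[0,1]^n$, there are random vectors $Y^\pm\in[0,1]^n\cap2^{-J}\Z^n$ with
\begin{equation}\label{e:coarse}
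AY^+\ge Ay-\tfrac14\1,\quad\E Y^+\le\tfrac32y,\qquad AY^-\le Ay+\tfrac14\1,\quad\E Y^-\ge\tfrac12y.
\end{equation}
To see this, apply Lemma~\ref{l:almost} with $\eps=\frac12$ to $f=2^Jy-\lfloor2^Jy\rfloor$, obtaining $F$. Set
\[
Y^+=2^{-J}(\lfloor2^Jy\rfloor+\lceil F\rceil),\qquad Y^-=2^{-J}(\lfloor2^Jy\rfloor+\lfloor F\rfloor).
\]
Then \eqref{e:coarse} follows from $A\ge0$, $2^J\ge4D(1/2)$ and $f\le2^Jy$. Coordinates of $y$ equal to $0$ or $1$ are unchanged.

\paragraph{Halving at level $i\ge1$.}
Let $y\in[0,1]^n\cap2^{-i}\Z^n$, and let $O$ be the set of coordinates that are odd multiples of $2^{-i}$. Suppose that $O$ is partitioned into $q$ TU sets. Let $\chi^1,\dots,\chi^q$ be their signings from (GH). For any signs $\sigma_t$, the vector
\[
y+2^{-i}\textstyle\sum_t\sigma_t\chi^t
\]
lies in $[0,1]^n\cap2^{-i+1}\Z^n$, and its support is contained in that of $y$. Each entry of $Ay$ changes by at most $q2^{-i}$.

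\begin{lemma}\label{l:cover}
Let $A$ be a totally $\Delta$-modular $0/1$ matrix with $\Delta\ge2$. Let $d\ge0$, and let $y\in[0,1]^n$ satisfy $Ay\ge\1$. There is a binary $z$ with $Az\ge\1$ and $d^Tz\le(32JL+16)\,d^Ty$.
\end{lemma}

\begin{proof}
Let $\tau=d^Ty$. If $\tau=0$, take the support of $y$. Otherwise, put $K=32J\tau$.

\emph{Step 1: buying cheap obstructions.} Suppose that the rows not yet covered contain a square submatrix of absolute determinant at least $2$ whose columns have total weight at most $K$. Then buy these columns, and repeat. Let $R_t,C_t$ be the rows and columns of the $t$-th such submatrix.

For $s<t$, the rows $R_t$ vanish on $C_s$, as they were not covered by it. As in the proof of Lemma~\ref{l:peel}, these submatrices are disjoint and form a block triangular matrix. So there are at most $L$ purchases, of total weight at most $LK$. Let $A'$ consist of the rows that remain uncovered. In $A'$, every set of columns of weight at most $K$ is TU.

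\emph{Step 2: coarsening.} The entries $y_j$ with $d_j>4\tau$ sum to at most $\frac14$. Set them to zero, and then choose a suitable outcome of $Y^+$ in \eqref{e:coarse}. This gives $y'\in[0,1]^n\cap2^{-J}\Z^n$ with
\[
A'y'\ge\tfrac12\1,\qquad d^Ty'\le2\tau,
\]
supported on columns of weight at most $4\tau$.

\emph{Step 3: halving.} We halve $y'$ with respect to $A'$ at the levels $i=J,\dots,4$. We choose the signs so that $d^Ty'$ does not increase, which is possible by reversing all of them if necessary.

At level $i$ we have $d(O)\le2^{i+1}\tau$. Pack $O$ greedily into sets of weight at most $K$, which are TU by Step 1. All but one of them weigh more than $K-4\tau\ge K/2$. Hence
\[
q\le1+2^{i+2}\tau/K=1+2^i/(8J),
\]
and each entry of $A'y'$ drops by at most $2^{-i}+1/(8J)$. Over all levels it drops by at most $\frac18+\frac18$.

At the end, $A'y'\ge\frac14\1$ and $y'\in\frac18\Z^n$. So the support of $y'$ covers every row of $A'$ and has weight at most $16\tau$. Add it to the columns bought in Step 1.
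\end{proof}

To prove the proposition, let $\omega$ be optimal for $\Omega(x)$ and put $y=\min(2\omega,\1)$. Then $d^Ty\le2\Omega(x)$, and $(By)_i\ge1$ whenever $|x_i|>\frac12$. By Lemma~\ref{l:cover}, these coordinates can be covered by groups of total weight at most $(64JL+32)\Omega(x)$.

In addition, select each group $j$ independently with probability $y_j$. Consider a coordinate $i$ with $|x_i|\le\frac12$. If one of its groups has $y_j=1$, it is always covered. Otherwise $(By)_i\ge2|x_i|$, and it is covered with probability at least $1-\exp(-2|x_i|)\ge|x_i|$.

Let $s$ be the indicator of the covered coordinates, so that $\E s\ge|x|$. Lemma~\ref{l:env} gives $g^{**}(x)\le(64JL+34)\Omega(x)\le\rho\,\Omega(x)$. \qed

\section{Proof of Proposition \ref{p:pack}}

\begin{lemma}\label{l:pack}
Let $A$ be a totally $\Delta$-modular $0/1$ matrix with $\Delta\ge2$. Let $w\ge0$, and let $y\in[0,1]^n$ satisfy $Ay\le\1$. There is a binary $z$ with $Az\le\1$ and $w^Tz\ge w^Ty/\rho$.
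\end{lemma}

\begin{proof}
Choose an outcome of $Y^-$ in \eqref{e:coarse} with $w^TY^-\ge\frac12w^Ty$. Let $N$ be the block of Lemma~\ref{l:peel} that contributes most to $w^TY^-$, and let $y'$ be the restriction of $Y^-$ to $N$. Then
\[
y'\in2^{-J}\Z^n,\qquad Ay'\le2\cdot\1,\qquad w^Ty'\ge W:=\frac{w^Ty}{2(L+1)}.
\]
If $N=N_0$, then $y'/2$ is feasible for a TU packing problem, and (HK) gives a feasible binary $z$ with $w^Tz\ge W/2$.

Otherwise, let $\ell$ be the parameter of $N$, and put $k=\ell-1$. Summing the $\ell$ rows in (ii) gives $\1^Ty'\le2\ell\le4k$. We halve $y'$ at the levels $i=J,\dots,1$, maintaining $\1^Ty'\le5k$.

At level $i$ we have $|O|\le5k\,2^i$. So $O$ splits into $q\le5\cdot2^i$ sets of size at most $k$, which are TU by (i). Each entry of $Ay'$ therefore grows by at most $5$.

The numbers $\1^T\chi^t$ lie in $[-k,k]$. Choosing each sign against the running sum gives $|\sum_t\sigma_t\1^T\chi^t|\le k$. After reversing all signs if necessary, $w^Ty'$ does not decrease. The mass $\1^Ty'$ grows by at most $k2^{-i}$ at level $i$, and hence by less than $k$ in total, as required.

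At the end, $y'$ is binary with at most $5k$ ones, and it satisfies $Ay'\le(2+5J)\1$ and $w^Ty'\ge W$. Split its support into five sets of size at most $k$. One of them, say $S$, has $w(S)\ge W/5$. The set $S$ is TU, and $\1_S/(2+5J)$ is feasible. By (HK), there is a feasible binary $z$ with
\[
w^Tz\ge\frac{W}{5(2+5J)}.
\]
In both cases the lemma follows from $10(L+1)(2+5J)\le140JL$.
\end{proof}

Let $P$ be the convex hull of the indicators of dispersed sets, and let $y\in[0,1]^p$ satisfy $B^Ty\le\1$. We claim that $y/\rho\in P$. Let $w\in\R^p$, with positive part $w_+$. Subsets of dispersed sets are dispersed, so Lemma~\ref{l:pack} with $A=B^T$ gives
\[
\max_{z\in P}w^Tz=\max_{z\in P}w_+^Tz\ge w_+^Ty/\rho\ge w^Ty/\rho.
\]
Thus no hyperplane separates $y/\rho$ from $P$, which proves the claim.

The proposition is trivial if $x=0$ or $\Omega(x)=\infty$. Otherwise, let $t=\max_j\|x_{\G_j}\|_1\in(0,1]$ and $y=|x|/t$. Then $B^Ty\le\1$, and $y\le\1$ because the groups cover all coordinates. With probability $t$, draw a dispersed set whose indicator has mean $y/\rho$, and otherwise take the empty set.

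The indicator of this random support has mean $|x|/\rho$. Its expected cost is at most $t$ for the group knapsack penalty, and is $\|x\|_1/\rho$ for the dispersive $\ell_0$ penalty. In both cases, Lemma~\ref{l:env} gives $g^{**}(x/\rho)\le\Omega(x)$. \qed

\end{document}
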